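# Instantons for discrepancies in many dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generating function of a quadratic discrepancy of $N$ random points grows exponentially with $N$ beyond a point on the real axis, the *wall*. For the $L_2^*$-discrepancy in one dimension, van Hameren and Kleiss found the wall at the first singularity of the limiting generating function. We prove that it comes strictly earlier in every dimension $s\ge2$. As $s\to\infty$ we determine its position, about $s\log s$, with an additive error that tends to zero. We also determine the instanton that causes it and the large deviation rate of the discrepancy. The leading orders extend to a family of product problem classes that contains the Fourier diaphony.

## 1 Introduction

A point set proposed for numerical integration is usually judged by its discrepancy [1], and the natural standard of comparison is a set of $N$ independent uniform points. For quadratic discrepancies $D_N$, which are squared integration errors averaged over a problem class [2], this comparison has been studied through the generating function $G_N(z)=\mathsf E[e^{zD_N}]$. Its limit $G_0$ for large $N$ is a determinant [3], whose first singularity we call $z_0$.

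Van Hameren and Kleiss [4,5] wrote $G_N$ as a path integral and noticed that instantons of negative action make it grow exponentially beyond a wall $z_w$. For their Lego problem class this can happen before $z_0$. For the $L_2^*$-discrepancy in one dimension they found $z_w=z_0=\pi^2/2$. Discrepancies are mostly used in many dimensions, so we ask where the wall of the $L_2^*$-discrepancy stands there, and what the instanton looks like.

The question is one of large deviations. These are well understood for $s=1$, where $D_N$ is the Cramér–von Mises statistic [6,7]. For general kernels the rate function has been expanded around zero [8], where it is governed by $z_0$. The wall is the best constant in an inequality between entropy and discrepancy. General variational formulas for such constants are known [9,10], and the method of bounded differences [11] gives $z_w\ge2$ in every dimension. We know of no evaluation of the wall for $s\ge2$, or of its growth with $s$.

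In this paper we show that $z_w<z_0$ for all $s\geq 2$. The gap soon becomes large: in ten dimensions $z_w<40$ and $z_0>3800$. As $s\to\infty$,

$$
z_w=s\Lambda e^{1/\Lambda}+\frac1{2\Lambda}+O(\Lambda^{-2}),\qquad \Lambda-\log\Lambda=\log(4s)-2,\quad\Lambda>1 .
$$

The instanton at the wall gathers the points near one corner of the cube, with asymptotically independent $\operatorname{sech}^2$ profiles in the co-ordinates. We also find the exponential rate of $\mathsf P(D_N\ge Nt^2)$, for fixed $0<t<1$, up to an error that vanishes as $s\to\infty$. In these statements $N\to\infty$ is taken first. For finite $N$ we prove a concentration inequality whose exponent is asymptotically optimal in $s$.

Section 2 collects the standard variational facts. Section 3 derives the leading orders for product problem classes, under three conditions on the one-dimensional factor. Section 4 contains the finer results for the $L_2^*$-discrepancy.

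## 2 General formalism

Let $\mathcal C$ be the two-point function of the problem class on $[0,1]^s$. We assume that it is continuous, with $\mathcal C(x,x)\le1$. Let $\mathcal H$ be the Hilbert space with reproducing kernel $\mathcal C$, and put $\Phi(x)=\mathcal C(x,\cdot)$, so that $\phi(x)=\langle\phi,\Phi(x)\rangle$ for $\phi\in\mathcal H$. A bar denotes the integral over the cube.

For a probability measure $\rho$, identified with its density when it has one, we put

$$
L(\rho)=\Big\|\int\Phi\,d\rho-\bar\Phi\Big\| .
$$

Then $D_N=NL(\rho_N)^2$, where $\rho_N$ is the empirical measure of the points. The first singularity of $G_0$ is

$$
z_0=\frac1{2\lambda},\qquad
\lambda=\max_{\bar g=0,\ \int g^2=1}\iint g\,\mathcal C\,g=\max_{\|\phi\|=1}\int(\phi-\bar\phi)^2 .
$$

Throughout, $z$ is real and positive.

### 2.1 The action and the entropy

The rescaled action of [4] is

$$
\Sigma[\phi]=\frac{\|\phi\|^2}{4z}-W[\phi],\qquad W[\phi]=\log\int e^{\phi-\bar\phi}\ \ge 0 .
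$$

An *instanton* is a non-zero solution of its field equation

$$
\phi=2z\Big(\int\Phi\,d\rho-\bar\Phi\Big),\qquad \rho=e^{\phi-\bar\phi-W[\phi]} . \tag{1}
$$

We call $\rho$ the density of the instanton.

Write $\mathcal E(\rho|\sigma)$ for relative entropy, and $\mathcal E(\rho)$ if $\sigma$ is uniform. We shall often use the Gibbs inequality

$$
\int g\,d\rho\le\mathcal E(\rho|\sigma)+\log\int e^g\,d\sigma , \tag{2}
$$

in which equality holds exactly for $d\rho\propto e^gd\sigma$. Let $\phi$ be the unit vector along $\int\Phi\,d\rho-\bar\Phi$, and let $\psi=\phi-\bar\phi$. For $r\ge0$, Eq. (2) and Taylor's formula give

$$
\mathcal E(\rho)\ge rL(\rho)-W[r\phi],\qquad W[r\phi]\le\frac{r^2}2\int\psi^2e^{r|\psi|} . \tag{3}
$$

For an instanton, Eq. (1) implies

$$
\mathcal E=2zL^2-W,\qquad \Sigma=\mathcal E-zL^2 . \tag{4}
$$

Conversely, every local minimum $\rho$ of $\mathcal E-zL^2$ with finite entropy solves Eq. (1). Indeed, define $\phi$ by the first half of Eq. (1). For $\rho'$ near $\rho$,

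$$
\mathcal E(\rho')-\mathcal E(\rho)\ge zL(\rho')^2-zL(\rho)^2\ge\int\phi\,d(\rho'-\rho).
$$

By convexity the outer inequality holds for all $\rho'$, and Eq. (2) gives $\rho\propto e^\phi$.

### 2.2 The wall

On the weakly compact space of probability measures, $L$ is continuous and $\mathcal E$ is lower semicontinuous. Sanov's theorem and Varadhan's lemma [12] therefore give

$$
f(z):=\lim_{N\to\infty}\frac1N\log G_N(z)=\max_\rho\big(zL(\rho)^2-\mathcal E(\rho)\big).
$$

So $G_N(z)$ grows exponentially, and an instanton of negative action exists, exactly when $z$ exceeds

$$
z_w=\inf_{L(\rho)>0}\frac{\mathcal E(\rho)}{L(\rho)^2}. \tag{5}
$$

Let $z_i$ be the infimum of the $z$ for which any instanton exists. Since $W\ge0$, Eq. (4) shows that

$$
z_i\ge z_w/2 . \tag{6}
$$

The upper tail of the discrepancy is described by

$$
I(t)=\min\{\mathcal E(\rho):L(\rho)\ge t\}.
$$

By Sanov's theorem, all limit points of $-N^{-1}\log\mathsf P(D_N\ge Nt^2)$ lie between $I(t)$ and $I(t+)$. Our estimates of $I$ will be locally uniform and continuous in $t$, so they apply to both.

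Taking $r=L/\lambda$ in Eq. (3), and using $|\psi|\le 2$, we get $\mathcal E/L^2\ge z_0(2-e^{2L/\lambda})$. Hence, if $z_w<z_0$, a minimizing sequence in Eq. (5) has $L$ bounded away from zero, and the infimum is attained. The minimizer is the density of an instanton of zero action at $z=z_w$, and $f(z)\ge(z-z_w)L^2$. In that case $f$ has a corner at the wall, so the transition is of first order.

## 3 Product problem classes

### 3.1 Definition

We take $\mathcal C(x,y)=\prod_{\nu=1}^sk(x^\nu,y^\nu)$, where $k$ is a fixed continuous positive semidefinite kernel on $[0,1]$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Put $d(x,y)=\min(|x-y|,1-|x-y|)$. We assume that, for some $\alpha,c,C>0$:

(a) $|k(x,y)|\le\exp(-c\,d(x,y)^\alpha)$;

(b) for every small $\varepsilon$ there is an interval $J$ of length $\varepsilon$ with $k\ge1-C\varepsilon^\alpha$ on $J\times J$;

(c) $\max_x\int k(x,y)^2dy<\lambda_1$.

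The Wiener class, $k=\min(x,y)$, satisfies these conditions with $\alpha=1$. Here $k\le1-|x-y|$, one can take $J=[1-\varepsilon,1]$, and (c) reads $1/3<4/\pi^2$.

So do the kernels $k=1-\gamma d(1-d)$ with $0<\gamma<6$. For them the left side of (c) is $\sum\lambda_n^2<\lambda_1\sum\lambda_n=\lambda_1$. Up to normalization, $\gamma=2$ gives the periodic $L_2$-discrepancy and $\gamma=6\pi^2/(3+\pi^2)$ the Fourier diaphony.

Condition (a) gives $\lambda_1<1$. Conditions (b) and (c) exclude kernels of rank one, so $\lambda_2>0$. By interlacing,

$$
\lambda_2\lambda_1^{s-1}\le\lambda\le\lambda_1^s , \tag{7}
$$

so $z_0$ grows exponentially with $s$. Both $\|\bar\Phi\|\le\lambda_1^{s/2}$ and

$$
\kappa:=\max_x\Big(\frac1\lambda\int\mathcal C(x,y)^2dy\Big)^{1/2}
$$

are exponentially small, the latter by (c) and Eq. (7).

**Theorem 1.** *Assume (a)–(c), put $\ell=\alpha^{-1}s\log s$, and fix $t_0<1$. As $s\to\infty$,*

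$$
I(t)=(1+o(1))\min(z_0t^2,\ \ell t)\quad\text{uniformly for }0<t\le t_0,
$$

$$
z_w=(1+o(1))\,\ell,\qquad z_i=(\tfrac12+o(1))\,\ell .
$$

The term $z_0t^2$ is the rate predicted by the limiting distribution of $D_N$. To leading order, that prediction holds up to the exponentially small value $t=\ell/z_0$ and no further.

### 3.2 The rate function

We first show that a unit vector $\phi\in\mathcal H$ is small outside a very small set. Let $A=\{\phi>s^{-2}\}$, and let $v$ be the supremum over $x$ of the volume of $\{y:\mathcal C(x,y)>\frac12s^{-4}\}$. Then

$$
s^{-4}|A|^2\le\Big\|\int_A\Phi\Big\|^2=\iint_{A\times A}\mathcal C\le\tfrac12s^{-4}|A|^2+v|A| ,
$$

so $|A|\le2s^4v$. By (a), the set defining $v$ lies in $\{y:\sum_\nu d(x^\nu,y^\nu)^\alpha<h\}$ with $h=c^{-1}\log(2s^4)$. Markov's inequality gives

$$
v\le e^s\Big(\int_{\mathbb R}e^{-s|y|^\alpha/h}dy\Big)^s=e^{-(1-o(1))\ell}.
$$

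The same argument applies to $-\phi$. Hence, uniformly over unit vectors,

$$
\operatorname{vol}\{|\phi|>s^{-2}\}\le e^{-(1-o(1))\ell}. \tag{8}
$$

Next, $\phi$ cannot have both a large variance and a large maximum. Let $\psi=\phi-\bar\phi$, $\sigma^2=\int\psi^2>0$ and $b=\max|\phi|=|\phi(x_0)|\le1$. The vectors

$$
e_1=\frac1{\sigma\sqrt\lambda}\int\psi\,\Phi,\qquad e_2=\Phi(x_0)
$$

have norm at most one, and $|\langle e_1,e_2\rangle|\le\kappa$ by Cauchy–Schwarz. Therefore

$$
\frac{\sigma^2}\lambda+b^2=\langle\phi,e_1\rangle^2+\langle\phi,e_2\rangle^2\le1+\kappa . \tag{9}
$$

Fix $\varepsilon>0$, and suppose that $r\le2\ell$ and $rb\le(1-\varepsilon)\ell$. Outside the set in Eq. (8) we have $e^{r|\psi|}=1+o(1)$. The set itself contributes at most $e^{-(\varepsilon-o(1))\ell}$ to $\int\psi^2e^{r|\psi|}$, and this is $o(\lambda)$ by Eq. (7). So Eqs. (3) and (9) give

$$
W[r\phi]\le\tfrac12r^2\lambda\,\big(1-b^2+o(1)\big).
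$$

Now let $L(\rho)=\tau\ell\lambda$ and take $\phi$ as in Eq. (3). Choose $r=(1-\varepsilon)q\ell$ with $q=\min(\tau,2,1/b)$. Then

$$
\frac{\mathcal E(\rho)}{\ell^2\lambda}\ge(1-\varepsilon)\Big[q\tau-\tfrac12q^2(1-b^2)\Big]-o(q^2).
$$

There are three cases.

- If $q=\tau$, the bracket is at least $\tau^2/2$.
- If $q=2\le\tau$, it is at least $2\tau-2\ge\tau$.
- If $q=1/b\in[1,\tau]$, it equals $q\tau-\frac12q^2+\frac12\ge\tau$.

Since $q^2\le2\min(\tau^2/2,\tau)$ and $\varepsilon$ is arbitrary, we have, uniformly over all $\rho$,

$$
\mathcal E(\rho)\ge(1-o(1))\min\big(z_0L(\rho)^2,\ \ell L(\rho)\big). \tag{10}
$$

Two trial densities show that this is sharp. For $t\le2\ell\lambda=\ell/z_0$, let $g$ attain the maximum defining $\lambda$. It satisfies $\lambda g=\mathcal Cg-\overline{\mathcal Cg}$, so $|g|\le2\kappa/\sqrt\lambda$. The density $\rho=1+tg/\sqrt\lambda$ then has $|\rho-1|\le4\ell\kappa=o(1)$, and

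$$
L=t,\qquad\mathcal E=(1+o(1))z_0t^2 .
$$

For larger $t$, take $J$ from (b) with length $(s\log s)^{-1/\alpha}$, and let $\rho_J$ be uniform on $J^s$. On $J^s\times J^s$ we have $\mathcal C=1-o(1)$, so

$$
L(\rho_J)=1+o(1),\qquad\mathcal E(\rho_J)=(1+o(1))\ell .
$$

The mixture $1-p+p\rho_J$ with $p=t/L(\rho_J)$ has $L=t$ and, by convexity, $\mathcal E\le(1+o(1))\ell t$. This proves the formula for $I$.

### 3.3 Instantons

Since $L\le1+o(1)$ for all $\rho$, Eq. (10) gives $z_w\ge(1-o(1))\ell$. The density $\rho_J$ gives the opposite bound.

By Eq. (6), it remains to find an instanton for $z\ge(\frac12+\varepsilon)\ell$. Put $t_1=1/(1+2\varepsilon)$, fix $t_2\in(t_1,1)$, and minimize $\mathcal E-zL^2$ over $\{L\ge t_1\}$. For large $s$,

$$
\big[I(t_2)-zt_2^2\big]-\big[I(t_1)-zt_1^2\big]=(t_2-t_1)\big(\ell-z(t_1+t_2)\big)+o(\ell)<0 .
$$

The minimum therefore has $L>t_1$. It is a local minimum without constraint, and gives an instanton by Section 2.1. This proves Theorem 1.

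## 4 The $L_2^*$-discrepancy and the Wiener problem class

### 4.1 Definition

From now on $\mathcal C(x,y)=\prod_\nu\min(x^\nu,y^\nu)$ and $\ell=s\log s$. With $[y,1]=\prod_\nu[y^\nu,1]$,

$$
L(\rho)^2=\int\big(\rho([y,1])-\operatorname{vol}[y,1]\big)^2dy\ \le1 .
$$

Thus $D_N$ is the $L_2^*$-discrepancy with its boxes anchored at $(1,\dots,1)$. The usual convention follows by reflection.

We use the co-ordinates $u^\nu=-\log x^\nu$, which are independent standard exponentials under the uniform measure. Put

$$
R(u)=\sum_\nu u^\nu,\qquad T(u,v)=\sum_\nu\max(u^\nu,v^\nu),\qquad K(\rho)=\iint e^{-T}d\rho\,d\rho .
$$

Then $\mathcal C=e^{-T}$, $\|\Phi\|=e^{-R/2}$ and $\|\bar\Phi\|=3^{-s/2}$. In particular $|L-\sqrt K|\le3^{-s/2}$. We also have

$$
\operatorname{vol}\{R<h\}\le h^s/s! \ . \tag{11}
$$

### 4.2 The wall and the singularity

**Theorem 2.** *For the $L_2^*$-discrepancy, $z_w<z_0$ in every dimension $s\ge2$. Hence there is an instanton of zero action at the wall, and the transition is of first order.*

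The eigenvalue $\lambda$ is at most the Hilbert–Schmidt norm of the centred kernel, so

$$
\lambda^2\le\iint\mathcal C^2-2\int\Big(\int\mathcal C\,dy\Big)^2dx+\Big(\iint\mathcal C\Big)^2=6^{-s}-2\big(\tfrac2{15}\big)^s+9^{-s}. \tag{12}
$$

For the trial density $\prod_\nu a(x^\nu)^{a-1}$, direct integration gives

$$
\mathcal E=s\Big(\log a-1+\frac1a\Big),
$$

$$
L^2=\Big(\frac{2a^2}{(a+1)(2a+1)}\Big)^s-2\Big(\frac12-\frac1{(a+1)(a+2)}\Big)^s+3^{-s}.
$$

We take $a=2s$. For $s=2$,

$$
z_w\le\frac{2025}{367}\Big(4\log2-\frac32\Big)<7.03,\qquad z_0\ge\frac{45}{\sqrt{37}}>7.39 .
$$

For $s=3$ the same formulas give $z_w<9.4$ and $z_0>14$.

For $s\ge4$ we have $L^2\ge e^{-3/4}-\frac18>\frac13$ and $\mathcal E\le s(\log2s-\frac78)\le s^2/3$. Hence $z_w<s^2<\frac126^{s/2}\le z_0$, where the last step is Eq. (12). Together with Section 2.2, this proves the theorem. The figures for $s=10$ in the introduction use $a=40$.

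### 4.3 The entropy of a cluster

For $m>0$, let $P_m$ be the measure under which the $u^\nu$ are independent with density

$$
\beta\operatorname{sech}^2(\beta u),\qquad u>0,\qquad\beta=s/m .
$$

This profile is one half of Spitzer's isothermal gravitating sheet [13]. Put $\eta=s(\log4\beta-2)$. The finer results rest on the following inequality.

**Lemma.** *There are absolute constants $\delta\in(0,\frac12]$ and $C$ with the following property. If $s\ge1$, $0<m\le2\delta$, and $\rho$ is supported in $\{R\le\delta\}$, then*

$$
\mathcal E(\rho)\ge\eta+\beta\big(e^mK(\rho)-1\big)+\frac m2+\frac14\mathcal E(\rho|P_m)-Cm^2 . \tag{13}
$$

*The measure $P_m$ itself satisfies $K(P_m)\ge e^{-m}$ and*

$$
\mathcal E(P_m)=\eta+m\log2=\eta+\beta\big(e^mK(P_m)-1\big)+\frac m2+O(m^2). \tag{14}
$$

To prove it, we may assume that $\mathcal E(\rho)<\infty$. Write $P=P_m$ and $T_{\rho\sigma}=\iint T\,d\rho\,d\sigma$. Let $F_\nu$ be the distribution function of $u^\nu$ under $\rho$, and let $F=\tanh\beta u$ be that under $P$.

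The mean of the maximum of independent variables with distribution functions $F_1,F_2$ is $\int_0^\infty(1-F_1F_2)\,du$. Therefore

$$
T_{PP}=m,\qquad T_{\rho\rho}-2T_{\rho P}+T_{PP}=-\Delta,\qquad \Delta:=\sum_\nu\int_0^\infty(F_\nu-F)^2du . \tag{15}
$$

Jensen's inequality now gives $K(P)\ge e^{-m}$.

The mean of $\max(u,v)$ over $v\sim F$ is $\beta^{-1}\log(2\cosh\beta u)$. In particular $\int R\,dP=m\log2$. It also follows that the logarithm of the density of $P$ with respect to $du$ is a constant minus $2\beta\int T(u,v)\,dP(v)$. Its mean under $P$ is

$$
s\int_0^1\log\big(\beta(1-y^2)\big)\,dy=\eta .
$$

Since the uniform measure is $e^{-R}du$, we obtain

$$
\mathcal E(\rho)=\mathcal E(\rho|P)+\eta-2\beta(T_{\rho P}-m)+\int R\,d\rho .
$$

With Eq. (15) this becomes the identity

$$
\mathcal E(\rho)=\eta+\beta\big(e^mK(\rho)-1\big)+\mathcal E(\rho|P)-\beta\Delta-\iint Y\,d\rho\,d\rho , \tag{16}
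$$

where

$$
Y(u,v)=\beta\big(e^{m-T}-1+T-m\big)-\tfrac12\big(R(u)+R(v)\big).
$$

These identities do not use the restriction on the support.

We bound the last two terms of Eq. (16) by fractions of $\mathcal E(\rho|P)$. Substitute $y=\tanh\beta u$, and write $G_\nu(y)=F_\nu(u)$. Since $1-y^2\ge2y(1-y)$, Appendix A gives

$$
\beta\int_0^\infty(F_\nu-F)^2du=\int_0^1\frac{(G_\nu-y)^2}{1-y^2}\,dy\le\frac12\int_0^1G_\nu'\log G_\nu'\,dy .
$$

The last integral is the relative entropy of the $\nu$-th marginals of $\rho$ and $P$. As $P$ is a product measure, these entropies sum to at most $\mathcal E(\rho|P)$. Hence $\beta\Delta\le\frac12\mathcal E(\rho|P)$.

Since $T\le R(u)+R(v)$, the measure $\rho\otimes\rho$ is supported in $\Omega=\{T\le2\delta\}$. Let $\mathsf E_P$ denote the mean under $P\otimes P$. By Eq. (2),

$$
\iint Y\,d\rho\,d\rho\le\frac14\mathcal E(\rho|P)+\frac18\log\mathsf E_P\big[e^{8Y1_\Omega}\big].
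$$

In Appendix B we show that, for a suitable $\delta$ and uniformly in $s$,

$$
\mathsf E_P[Y]=-\frac m2+O(m^2),\qquad\log\mathsf E_P\big[e^{8Y1_\Omega}\big]\le-4m+O(m^2). \tag{17}
$$

This gives Eq. (13). Putting $\rho=P$ in the two identities for $\mathcal E(\rho)$ gives Eq. (14), and the lemma is proved.

To apply the lemma to a general $\rho$, we write $\rho=p\rho_1+(1-p)\rho_0$, where $\rho_1$ and $\rho_0$ are $\rho$ conditioned on $R\le\delta$ and on $R>\delta$. Put $\mathsf h(p)=p\log p+(1-p)\log(1-p)$. Then

$$
\mathcal E(\rho)=p\,\mathcal E(\rho_1)+(1-p)\,\mathcal E(\rho_0)+\mathsf h(p), \tag{18}
$$

and the triangle inequality in $\mathcal H$ gives

$$
\Big|L(\rho)-p\sqrt{K(\rho_1)}\Big|\le\int_{R>\delta}e^{-R/2}d\rho+3^{-s/2}. \tag{19}
$$

### 4.4 The wall

**Theorem 3.** *Let $\Lambda>1$ solve $\Lambda-\log\Lambda=\log(4s)-2$. For the $L_2^*$-discrepancy, as $s\to\infty$,*

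$$
z_w=s\Lambda e^{1/\Lambda}+\frac1{2\Lambda}+O(\Lambda^{-2}).
$$

*The density of every instanton of zero action at $z_w$ is within total variation distance $O(1/\Lambda)$ of $P_{1/\Lambda}$.*

In particular, $z_w=s\,(\log s+\log\log s+\log4-1+o(1))$.

We take $m=1/\Lambda$ and $P=P_m$. The equation for $\Lambda$ says that $\eta=\beta$, so that

$$
\eta+\beta(e^mK-1)=\hat zK,\qquad\hat z:=s\Lambda e^{1/\Lambda}.
$$

Using $P$ as a trial density in Eq. (5), we get from Eq. (14)

$$
z_w\le\hat z+\frac m2+O(m^2). \tag{20}
$$

Now let $\phi$ be an instanton of zero action at $z_w$, with density $\rho$. By Eq. (4), $\mathcal E=W=z_wL^2$. Since $z_w\sim\ell$ and $z_0/\ell\to\infty$, Eq. (10) forces $L=1-o(1)$.

By Eq. (1) and $0\le\mathcal C(x,y)\le e^{-R(x)}$, we have $\phi\le2z_we^{-R}$. Also $|\bar\phi|\le2z_w3^{-s/2}$. Therefore

$$
\rho\le\exp\big[\ell\,(2e^{-R}-1+o(1))\big].
$$

On $\{R\ge1\}$ this is at most $e^{-\ell/5}$. By Eq. (11), the mass of $\{\delta<R<1\}$ is at most $\exp[-2\ell(1-e^{-\delta})+o(\ell)]$. So $1-p$ is exponentially small in $s$.

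Eqs. (13), (18) and (19) now give

$$
(z_w-\hat z)L^2\ge\frac m2+\frac p4\mathcal E(\rho_1|P)-O(m^2).
$$

The right side is positive for large $s$, and $L\le1$, so it is also a lower bound for $z_w-\hat z$. Comparison with Eq. (20) yields the formula for $z_w$, and also $\mathcal E(\rho_1|P)=O(m^2)$. Pinsker's inequality completes the proof.

### 4.5 The tail

The cheapest way to reach $D_N\ge Nt^2$ turns out to be to gather a fraction $t$ of the points in the corner and to leave the others uniform.

**Theorem 4.** *Let $\Lambda'>1$ solve $\Lambda'-\log\Lambda'=\log(2s)-2$. For the $L_2^*$-discrepancy, as $s\to\infty$ and uniformly for $t$ in compact subsets of $(0,1)$,*

$$
I(t)=t\,s\Lambda'e^{1/\Lambda'}+t\log t+(1-t)\log(1-t)+O(1/\log s).
$$

*Every density that attains $I(t)$ is within total variation distance $O((\log s)^{-1/2})$ of $1-t+tP_{2/\Lambda'}$.*

This time we take $m=2/\Lambda'$, for which $\eta=2\beta$. Put $P=P_m$ and $\hat\ell=2\beta e^{m/2}=s\Lambda'e^{1/\Lambda'}$.

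For the upper bound we use $1-p+pP$ with $p=t/L(P)$. Here $e^{-m/2}-3^{-s/2}\le L(P)\le1$, so $p=t+O(m)$. The two components hardly overlap, for the density of $P$ on the cube satisfies $\int\sqrt P\le(\pi/(2\sqrt\beta))^s$. Moreover, $\log(1+x)\le\sqrt x$ implies

$$
(a+b)\log(a+b)\le a\log a+b\log b+2\sqrt{ab}.
$$

So the entropy of the mixture is at most $p\,\mathcal E(P)+\mathsf h(p)$, up to an exponentially small term. By Eq. (14),

$$
I(t)\le\hat\ell t+\mathsf h(t)+O(m). \tag{21}
$$

For the lower bound, let $\rho$ attain $I(t)$. It has $L=t$, since otherwise mixing with the uniform measure would lower its entropy. Let $\phi$ be the unit vector of Eq. (3).

The set $A=\{R<4\log s\}$ has volume at most $e^{-(1-o(1))\ell}$ by Eq. (11). Eq. (2) gives $\rho(A)\log(1/|A|)\le\mathcal E(\rho)+\log2$, and hence $\rho(A)\le t+o(1)$. Outside $A$ we have $|\phi-\bar\phi|\le2s^{-2}$. As $\int(\phi-\bar\phi)\,d\rho=t$ and $\rho$ has mass outside $A$, it follows that $\max(\phi-\bar\phi)>t$.

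Every $\rho'$ with $\int(\phi-\bar\phi)\,d\rho'=t$ has $L(\rho')\ge t$. So $\rho$ minimizes the entropy under this linear constraint, and by Eq. (2)

$$
\rho=e^{r(\phi-\bar\phi)-W[r\phi]}\qquad\text{for some }r>0 .
$$

The mass outside $A$ is bounded below, which forces $W[r\phi]\le2rs^{-2}+O(1)$. From $rt=\mathcal E(\rho)+W[r\phi]$ we then get $r\le(1+o(1))\ell$.

On $\{R>\delta\}$ we have $\phi\le e^{-\delta/2}$. Since $W\ge0$,

$$
\rho\big(A\cap\{R>\delta\}\big)\le\exp\big[-\ell\,(1-e^{-\delta/2}-o(1))\big].
$$

Eq. (19) therefore reads $t=p\sqrt{K(\rho_1)}+O(s^{-2})$, where now $p=\rho(R\le\delta)$. In particular $p\ge t-o(1)$.

Put $w=e^{m/2}\sqrt{K(\rho_1)}$. Since $\eta=2\beta$, we have $\eta+\beta(w^2-1)=2\beta w+\beta(w-1)^2$. Eqs. (13) and (18) give

$$
I(t)\ge\hat\ell t+\mathsf h(p)+p\beta(w-1)^2+\frac p4\mathcal E(\rho_1|P)+(1-p)\,\mathcal E(\rho_0)-O(m).
$$

Because $\mathsf h$ is bounded, comparison with Eq. (21) shows that $w=1+O(\beta^{-1/2})$. Hence $p=t+O(m)$ and $\mathsf h(p)=\mathsf h(t)+O(m)$.

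A second comparison now gives the formula for $I(t)$. It also shows that $\mathcal E(\rho_1|P)$ and $\mathcal E(\rho_0)$ are $O(m)$, and Pinsker's inequality completes the proof.

### 4.6 Finite $N$

**Theorem 5.** *Let $\zeta=\min_{n\ge1}\frac ne\,(1+\frac n2)^{s/n}$, the minimum being over integers. For all $s,N\ge1$ and $t>0$, the $L_2^*$-discrepancy satisfies*

$$
\mathsf P\big(\sqrt{D_N}\ge2^{-s/2}+t\big)\le e^{-\zeta t^2}.
$$

*No exponent larger than $z_w$ can replace $\zeta$, and $\zeta\sim z_w\sim s\log s$ as $s\to\infty$.*

We use Kontorovich's refinement [14] of the martingale method. Reveal the points one at a time. Given the earlier points, an increment of the Doob martingale of $\sqrt{ND_N}=\|\sum_k(\Phi(x_k)-\bar\Phi)\|$ has the form $g(x_k)-\bar g$, with

$$
|g(x)-g(y)|^2\le\|\Phi(x)-\Phi(y)\|^2=\operatorname{vol}\big([0,x]\,\triangle\,[0,y]\big)\le\prod_\nu\max(x^\nu,y^\nu).
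$$

The $n$-th moment of the last product is $(1+n/2)^{-s}$. By Jensen's inequality and symmetry,

$$
\int e^{r(g-\bar g)}\le\iint\cosh\big(rg(x)-rg(y)\big)\,dx\,dy\le\sum_{n\ge0}\frac{r^{2n}}{(2n)!}\Big(1+\frac n2\Big)^{-s}\le e^{r^2/4\zeta}.
$$

The last step holds term by term, because $(2n)!/n!\ge\exp\int_n^{2n}\log x\,dx=(4n/e)^n$. Multiplying over the $N$ increments and applying Chernoff's bound gives the inequality, since $\mathsf E[D_N]=2^{-s}-3^{-s}$.

An inequality of this form keeps $G_N(z)$ bounded for every $z$ below its exponent. So the exponent is at most $z_w$.

Finally, $e^{x-1}\ge x$ shows that the $n$-th term in the definition of $\zeta$ is at least $s\log(1+n/2)$. This is at least $(1-o(1))\ell$ when $n\ge s/\log^2s$. For smaller $n$ the term exceeds $e^{-1}(3/2)^{\log^2s}$, which is eventually larger than $\ell$. This proves the theorem.

## 5 Conclusion

We have shown that the agreement between the wall and the first singularity of $G_0$, found in [4] for the one-dimensional $L_2^*$-discrepancy, fails in every higher dimension. The singularity recedes exponentially with $s$. The wall moves only as $s\log s$, which is the entropy needed to confine a point to a corner of side about $1/s$. The same mechanism fixes the wall, the first instantons and the upper tail for all product classes satisfying (a)–(c).

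For the $L_2^*$-discrepancy we determined the wall and the tail rate up to errors that vanish as $s\to\infty$, and the extremal densities up to a vanishing total variation distance. We have not found the exact wall for any fixed $s\ge2$, nor proved that the instanton at the wall is unique.

## Appendix A: An inequality on the unit interval

Let $G$ be an absolutely continuous distribution function on $[0,1]$. Then

$$
\int_0^1\frac{(G(y)-y)^2}{y(1-y)}\,dy\le\int_0^1G'\log G'\,dy .
$$

This is the axially symmetric case of the dual form of Onofri's inequality [15]. We give a direct proof.

Put $a(y)=y(1-y)+\varepsilon$. Apply $X\log X\ge X\log Z+X-Z$ with $X=G'$ and $Z=a(G)/a(y)$. A substitution and a partial integration give

$$
\int_0^1G'\log\frac{a(G)}{a(y)}\,dy=\int_0^1(1-G')\log a\,dy=\int_0^1(G-y)\frac{a'}a\,dy .
$$

Hence

$$
\int_0^1G'\log G'\,dy\ge\int_0^1\frac{a(y)+a'(y)(G-y)-a(G)}{a(y)}\,dy=\int_0^1\frac{(G-y)^2}{a(y)}\,dy .
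$$

Letting $\varepsilon\downarrow0$ gives the result.

## Appendix B: Derivation of Eq. (17)

Under $P\otimes P$ we have

$$
X:=\beta(T-m)=\sum_{\nu=1}^s(M_\nu-1),
$$

where the $M_\nu$ are independent with $\mathsf P(M_\nu>x)=\operatorname{sech}^2x$. Their mean is $1$ and their variance is $2\log2-1$. All constants below are therefore absolute.

We have $\mathsf E_P|X|^n=O(s^{n/2})$ for each fixed $n$. Bernstein's inequality for sums of sub-exponential variables [16] states that, for some $c_0>0$,

$$
\mathsf P(Z>y)\le2e^{-c_0y},\qquad Z:=\min(X^2/s,\ |X|).
$$

We choose $\delta=\min(c_0/64,\frac12)$, so that $\mathsf E_P[e^{32\delta Z}]\le3$.

For $x\ge-1$, the function $e^{-x}-1+x$ lies between $0$ and $x^2$, and it equals $\frac12x^2+O(|x|^3)$. We apply this with $x=T-m=mX/s$. Since $\int R\,dP=m\log2$,

$$
\mathsf E_P[Y]=\frac m2(2\log2-1)-m\log2+O(m^2)=-\frac m2+O(m^2).
$$

This is the first half of Eq. (17).

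Next, $|Y|\le mX^2/s+T$. Both $T$ and $Y$ thus have $L^4$-norm $O(m)$, and

$$
\big|\mathsf E_P[Y1_{\Omega^c}]\big|\le\frac{\mathsf E_P[\,|Y|\,T\,]}{2\delta}=O(m^2).
$$

On $\Omega$ we have $|T-m|\le2\delta$. Since also $m\le2\delta$, it follows that $Y\le\beta(T-m)^2\le2\delta Z$ there. Using $e^y\le1+y+\frac12y^2e^{\max(y,0)}$ and Cauchy–Schwarz, we obtain

$$
\log\mathsf E_P\big[e^{8Y1_\Omega}\big]\le8\,\mathsf E_P[Y1_\Omega]+32\,\mathsf E_P\big[Y^2e^{16\delta Z}\big]\le-4m+O(m^2).
$$

## References

[1] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM, 1992.

[2] H. Woźniakowski, Average case complexity of multivariate integration, Bull. Amer. Math. Soc. 24 (1991) 185.

[3] A. van Hameren, R. Kleiss and J. Hoogland, Gaussian limits for discrepancies. I: Asymptotic results, arXiv:physics/9708014.

[4] A. van Hameren and R. Kleiss, Quantum field theory for discrepancies, arXiv:math-ph/9805008.

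[5] A. van Hameren, *Loaded Dice in Monte Carlo*, thesis, arXiv:hep-ph/0101094.

[6] A. A. Mogul'skii, Remarks on large deviations for the $\omega^2$ statistic, Theory Probab. Appl. 22 (1977).

[7] Ya. Yu. Nikitin, *Asymptotic Efficiency of Nonparametric Tests*, Cambridge University Press, 1995.

[8] Ya. Yu. Nikitin and E. V. Ponikarov, Rough asymptotics of probabilities of Chernoff type large deviations for von Mises functionals and U-statistics, Amer. Math. Soc. Transl. Ser. 2, 203 (2001).

[9] S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, J. Funct. Anal. 163 (1999) 1.

[10] R. Agrawal and T. Horel, Optimal bounds between $f$-divergences and integral probability metrics, J. Mach. Learn. Res. 22 (2021).

[11] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 1989.

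[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[13] L. Spitzer, The dynamics of the interstellar medium III, Astrophys. J. 95 (1942) 329.

[14] A. Kontorovich, Concentration in unbounded metric spaces and algorithmic stability, Proc. ICML, 2014.

[15] E. Onofri, On the positivity of the effective action in a theory of random surfaces, Commun. Math. Phys. 86 (1982) 321.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Theorem 2.8.1.
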